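\documentclass[12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{example}{Example}[section]
\def\qed{\hfill$\Box$\medskip}
\def\tr{\operatorname{tr}}
\def\rank{\operatorname{rank}}
\def\diag{\operatorname{diag}}
\def\CC{\mathbb C}
\def\RR{\mathbb R}
\def\DD{\mathbb D}
\def\PP{\mathbb P}
\def\EE{\mathsf E}
\def\eps{\varepsilon}
\def\ba{\bar\alpha}
\def\bb{\bar\beta}
\def\bg{\bar\gamma}

\begin{document}

\title{The Complete Distance Equation\\ for the Set of Real Defective Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Frobenius distance from a matrix $A\in\RR^{n\times n}$ to the set of real matrices with a multiple eigenvalue. Uteshev, Kalinina and Goncharova found an equation $\mathcal F(z)=0$ of degree $n(n-1)$ for its square, assuming that the minimal perturbation has rank $1$. We remove this assumption. Every minimal perturbation is nilpotent of rank at most $2$, and the squared distance always satisfies $\mathcal F(z)\mathcal G(z)\mathcal H(z)=0$. The two new factors are irreducible as polynomials in $(A,z)$, and
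$$
\deg_z\mathcal G=\frac{n(n-1)(n-2)(n-3)(4n^2-19)}{90},
$$
$$
\deg_z\mathcal H=32\binom n5+40\binom n4+4\binom n2-4\left\lfloor\frac n2\right\rfloor .
$$
They are obtained from a single determinant of order $2n$ by eliminating seven variables. Each factor provides the distance on an open set of matrices, so no equation of smaller degree is valid for all $A$.

\textbf{Keywords:} Wilkinson's problem, real perturbation, distance equation, Euclidean distance degree

\textbf{MSC 2020:} 15A18, 14N10, 32S30, 68W30
\end{abstract}

\section{Introduction}

Wilkinson's problem \cite{W} asks how far a matrix with distinct eigenvalues is from a matrix with a multiple one. For complex perturbations it is well understood. Malyshev \cite{Mal} gave a min-max formula for the distance. Alam and Bora \cite{AB} and Alam, Bora, Byers and Overton \cite{ABBO} related it to the coalescence of pseudospectral components and showed that a perturbation of rank $1$ attains it.

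The present paper concerns real perturbations. Let $\DD\subset\RR^{n\times n}$ be the set of matrices with a multiple eigenvalue, real or not, and let $d(A,\DD)$ be the Frobenius distance to it. Butt\`a, Guglielmi, Manetta and Noschese \cite{BGMM} compute upper bounds for $d(A,\DD)$ by a flow on matrices of rank $4$. Mailybaev \cite{Mai} gives a local method for approaching an eigenvalue of prescribed multiplicity. More recent numerical methods are surveyed by Noferini and Poloni \cite{NP}.

The symbolic approach, started in \cite{KU}, looks for a univariate {\bf distance equation} satisfied by $d^2(A,\DD)$. Its complex version is treated in \cite{KUGL}. For real perturbations, Uteshev, Kalinina and Goncharova obtained the following result.

\begin{theorem}[{\cite[Theorems 3.2 and 4.1]{UKG}}]\label{T0}
Put
$$
\Phi(\lambda,z):=\det[(\lambda I-A)(\lambda I-A)^\top-zI],\qquad
\mathcal F(z):=\mathcal D_\lambda(\Phi(\lambda,z))/z^n ,
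$$
where $\mathcal D_\lambda$ is the discriminant. For generic $A$ one has $\deg\mathcal F=n(n-1)$. If the minimal perturbation has rank $1$, then $\mathcal F(d^2(A,\DD))=0$.
\end{theorem}

The same paper exhibits matrices of order $4$ for which a perturbation of rank $2$, creating two conjugate double eigenvalues, does better. It leaves open how to treat this scenario and whether it has probability zero.

We answer both questions and obtain an equation valid for every real matrix. There turns out to be exactly one further scenario, in which the nearest matrix generically has a real {\it triple} eigenvalue. It occurs already for $n=3$. (Triple eigenvalues were observed numerically in the related problem of the nearest matrix with real spectrum \cite{NP0}.)

Section \ref{S2} collects the facts on Euler characteristics that we need. In Section \ref{S3} we classify the minimal perturbations, deduce the equation $\mathcal F\mathcal G\mathcal H=0$, and construct its new factors from an analogue of $\Phi$.

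In Section \ref{S4} we compute the degrees of $\mathcal G$ and $\mathcal H$. In the language of \cite{DHOST,OS}, these are the Euclidean distance degrees of the two conjugacy classes of nilpotent matrices of rank $2$. I have not found them in the literature; for symmetric matrices with multiple eigenvalues the corresponding count is in \cite{BKL}. The idea of expressing such degrees through Euler characteristics and vanishing cycles is taken from Aluffi and Harris \cite{AH} and from Maxim, Rodriguez and Wang \cite{MRW1,MRW2}.

In Section \ref{S5} we show that each scenario has positive probability, so that no factor can be dropped.

{\bf Notation.} As in \cite{UKG}, $B_*=A+E_*$ is a matrix in $\DD$ nearest to $A$. For complex vectors and matrices we write
$$
u\cdot v=u^\top v,\quad u^2=u\cdot u,\quad v\otimes u=vu^\top,\quad Q(N)=\tr(NN^\top),\quad \ell(N)=\tr(AN).
$$
A vector is isotropic if $u^2=0$. The bracket $[\,\cdot\,]$ around a statement equals $1$ if it is true and $0$ otherwise. We put $\eps=(-1)^n$, and $E_{jk}$ are the matrix units. The {\bf type} of a nilpotent matrix is the list of sizes of its nonzero Jordan blocks. A nonzero nilpotent matrix of rank at most $2$ has type $(2)$, $(2,2)$ or $(3)$.

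\section{Topological Preliminaries}\label{S2}

This section is used only in Section \ref{S4}; see \cite{Dimca} for background. The Euler characteristic $\chi$ of complex constructible sets is additive. It therefore defines an integral of constructible functions, which obeys Fubini's theorem. We identify sets with their indicator functions and put
$$\EE(S,f):=\chi\{x\in S: f(x)\ne1\}.$$
For linear functions on cones, $\EE(S_1\times S_2,f_1+f_2)=\EE(S_1,f_1)\EE(S_2,f_2)$. Since $\chi\{y\in\CC^m:y^2=1\}=1-(-1)^m$, one has
\begin{gather}
\kappa_m(\zeta):=\EE(\{y\in\CC^m:y^2=0\},\ \zeta\cdot y)=[\zeta=0]-(-1)^m[\zeta^2\ne0],\label{cone}\\
\EE(\{(s,y)\in\CC\times\CC^m\},\ sy^2-s^2)=1-2(-1)^m .\label{quart}
\end{gather}

Let $f$ be holomorphic. If $f(p)=0$, let $F_p$ be the Milnor fibre at $p$ and put $\varphi_S(p):=[p\in S]-\chi(S\cap F_p)$. If $f(p)\ne0$, put $\varphi_S(p):=0$. This {\bf vanishing cycle function} has the following standard properties.
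\begin{itemize}
\item[(V1)] It is additive in $S$ and commutes with integration along the fibres of proper maps. It vanishes where $f$ has a nonzero derivative in a coordinate that does not enter the definition of $S$. Adding to $f$ the square of a new variable changes its sign.
\item[(V2)] If a torus acts linearly and preserves $p$, $S$ and $f$, then $\varphi_S(p)$ may be computed in the fixed subspace.
\item[(V3)] Let $\CC^*$ act with non-negative weights and preserve $p$ and $S$, and let $f$ have positive weight. Then $\varphi_S(p)=\EE(S\cap\Pi,f)$, where $\Pi$ is obtained by freezing the coordinates of weight zero at their values at $p$.
\end{itemize}
Property (V2) is the fixed point formula for $\chi$. Property (V3) is the passage from the local to the global Milnor fibre. Freezing is legitimate because the integral of a constructible function over a small closed ball is its value at the centre.

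Part (a) of the next theorem is the logarithmic Gauss--Bonnet formula (see \cite{CHKS}). Part (b) is A'Campo's formula \cite{AC} in its meromorphic version \cite{GLM}.

\begin{theorem}\label{SNC}
Let $h$ be a rational function on a smooth projective variety $Y$, whose divisor $\sum m_iD_i$, $m_i\ne0$, has simple normal crossings. Put $Y^\circ=Y\setminus\bigcup D_i$ and $D_i^\circ=D_i\setminus\bigcup_{j\ne i}D_j$.

{\rm(a)} If the critical points of $h$ in $Y^\circ$ are nondegenerate, their number is $(-1)^{\dim Y}\chi(Y^\circ)$.

{\rm(b)} Every regular level of $h:Y^\circ\to\CC^*$ has Euler characteristic
$$\sum_{m_i>0}m_i\chi(D_i^\circ)=\sum_{m_i<0}|m_i|\chi(D_i^\circ).$$
\end{theorem}

In particular, let $h=\rho t/g$, where $\rho$ and $t$ vanish to the first order and $1$ is a regular value. Then (b) gives
\begin{equation}\label{rule}
\chi\{\rho\ne0,\ \rho t\ne g\}=\chi\{\rho t\ne0\}-\chi\{\rho=0,\ tg\ne0\}.
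\end{equation}

Finally, let $\mathsf G$ be the Grassmannian of planes $V\subset\CC^n$, and $\mathsf F$ the manifold of flags $\CC e\subset V$. We write $(e_1,e_2)=(e,v)$ for an adapted basis of $V$, and $x_1,x_2$ for the Chern classes of the duals of $\CC e$ and $V/\CC e$. Let a subset of $\mathsf F$ be cut out by successive transversal conditions, each saying that a section of a line bundle vanishes or does not vanish. By adjunction, its Euler characteristic is the Chern number $\langle\sigma\rangle:=\deg(c(T\mathsf F)\sigma)$. Here the {\bf symbol} $\sigma$ has the factor $x/(1+x)$ for each vanishing section of a bundle of class $x$, and the factor $1-x/(1+x)$ for each non-vanishing one.

Put $\xi=x_1/(1+x_1)$ and $\eta=x_2/(1+x_2)$. In the adapted basis, the vanishing of the entry $(1,1)$ of a generic bilinear form, then of an off-diagonal entry, then of the entry $(2,2)$, gives the respective factors
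$$
\alpha=\frac{2\xi}{1+\xi},\qquad\gamma=\frac{\xi+\eta-2\xi\eta}{1-\xi\eta},\qquad\beta=\frac{2\eta}{1+\eta}.
$$
Transversality follows from Bertini's theorem. The form $u\cdot v$ counts as a generic symmetric form, since all nondegenerate ones are equivalent. We write $\ba=1-\alpha$, $\bb=1-\beta$, $\bg=1-\gamma$ and $\delta=\alpha\beta\gamma$.

One has $c(T\mathsf F)=(1+x_1)^n(1+x_2)^n/(1+x_2-x_1)$, and the degree of a class $f$ is the coefficient of $(x_1x_2)^{n-1}$ in $(x_2-x_1)f$. Passing to the variables $\xi,\eta$ and setting $\eta=\tau/\xi$, we obtain for the symbols used below
\begin{equation}\label{GF}
\sum_n\langle\sigma\rangle\,\tau^n=\sum_{\xi\in\{\tau,0,-\tau\}}\operatorname{Res}\frac{\tau(\tau-\xi^2)\,\sigma\,d\xi}{(1+\tau-2\xi)(1-\xi)^2(\xi-\tau)^2}.
\end{equation}
In $\PP^{n-1}$, likewise, a hyperplane gives the factor $\xi$ and a quadric gives $\alpha$. The Euler characteristic is then the coefficient $\langle\sigma\rangle'$ of $\xi^{n-1}$ in $\sigma/(1-\xi)^2$.

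\section{Distance Equation}\label{S3}

We start from the usual first order condition for a nearest point (see \cite[Section 1.3]{NP}). Nothing is assumed about the Jordan form of $B_*$.

\begin{theorem}\label{T1}
Let $A\notin\DD$. Every minimal perturbation $E_*$ is nilpotent of rank at most $2$. It has type $(2,2)$ whenever $B_*$ has a non-real multiple eigenvalue. The matrix $N=-E_*^\top$ satisfies
\begin{equation}\label{main}
AN-NA=N^\top N-NN^\top .
\end{equation}
The value $d^2(A,\DD)$ is the least value of $Q(N)$ over the nonzero real nilpotent solutions of \eqref{main} of rank at most $2$.
\end{theorem}

\textbf{Proof.} Write $B=B_*=A-N^\top$. Minimality means that $2\tr(NX)\le\|X\|^2$ whenever $B+X\in\DD$. Applying this along the conjugacy class of $B$ gives $BN=NB$, which is \eqref{main}.

Let $\lambda$ be a multiple eigenvalue of $B$. Put $\mathbb K=\RR$ if $\lambda$ is real and $\mathbb K=\CC$ otherwise. The matrix $N$ preserves the spectral decomposition of $B$. The part of $B$ belonging to the eigenvalues other than $\lambda,\bar\lambda$ may be perturbed arbitrarily, so $N$ vanishes on that part. Let $J$ and $N_0\ne0$ be the restrictions of $B-\lambda I$ and $N$ to the generalized eigenspace $\mathbb K^m$ of $\lambda$. An operator $X$ on $\mathbb K^m$, together with its conjugate if $\mathbb K=\CC$, defines a real perturbation. Therefore
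\begin{equation}\label{first}
\operatorname{Re}\tr(N_0X)\le{\rm const}\cdot\|X\|^2\quad\mbox{if $J+X$ has a multiple eigenvalue.}
\end{equation}
Scalar $X$ give $\tr N_0=0$. The operators $X$ vanishing on a $J$-invariant plane show that the image of $N_0$ lies in every such plane.

Suppose that $\dim\ker J\ge2$. If $m=2$, then $J=0$. All nilpotent $X$ are then admissible in \eqref{first}, which forces $N_0=0$, a contradiction. If $m\ge3$, there are at least two invariant planes. So $N_0$ has rank $1$ and, being traceless, is nilpotent.

Suppose that $J$ is a single Jordan block. Then $N_0$ is a polynomial in $J$ with image in $\ker J^2$. Thus $N_0=c_1J^{m-2}+c_2J^{m-1}$, with $c_1=0$ if $m=2$. This settles the case $\mathbb K=\RR$. If $\mathbb K=\CC$ and $m\ge3$, take for $J+X$ the companion matrix of $\mu^m-ms^{m-1}\mu+(m-1)s^m$, which has the double zero $\mu=s$. Then \eqref{first} gives $\operatorname{Re}(c_1s^{m-1})\le O(|s|^m)$ for all small complex $s$, whence $c_1=0$. So for $\mathbb K=\CC$ the operator $N_0$ always has type $(2)$, and $N$ has type $(2,2)$.

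Conversely, if $N\ne0$ is a real nilpotent solution of \eqref{main}, then $A-N^\top$ commutes with $N$ and hence lies in $\DD$. \qed

We now complexify. For a type $\pi$ that fits into order $n$, let $\mathcal C_\pi$ be the set of commuting complex pairs $(B,N)$ with $N$ nilpotent of type $\pi$. It is a vector bundle over a conjugacy class, so it is smooth and irreducible. Its dimension is $n^2$.

The solutions of \eqref{main} of type $\pi$ form the fibre over $A$ of the map $(B,N)\mapsto B+N^\top$. For real $N$ this map is a local isomorphism at $(0,N)$, because the centralizer of $N$ is the orthogonal complement of the tangent space to the class of $N^\top$. Hence for generic $A$ there is a finite number $\nu_\pi>0$ of solutions. They are simple, and they avoid any prescribed proper subvariety of $\mathcal C_\pi$.

The number of distinct eigenvalues of $B$ is at most $\dim\ker N$, with equality on a dense open subset of $\mathcal C_\pi$. For generic $A$, therefore,
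\begin{equation}\label{gen}
\mbox{$N$ is a single Jordan block on each generalized eigenspace of $B$.}
\end{equation}

Let $\mathcal P_\pi(A,z)$ be the irreducible polynomial vanishing on all points $(B+N^\top,Q(N))$ with $(B,N)\in\mathcal C_\pi$. It may be taken with integer coefficients. Put
$$\mathcal G:=\mathcal P_{(2,2)},\qquad\mathcal H:=\mathcal P_{(3)},$$
with $\mathcal G:=1$ for $n<4$ and $\mathcal H:=1$ for $n<3$.

\begin{theorem}\label{T2}
For every real $A\notin\DD$, the value $z_*=d^2(A,\DD)$ satisfies
\begin{equation}\label{DE}
\mathcal F(z)\,\mathcal G(z)\,\mathcal H(z)=0 .
\end{equation}
The polynomials $\mathcal P_\pi$ are distinct and $\deg_z\mathcal P_\pi=\nu_\pi$. Up to a factor independent of $z$, one has $\mathcal P_{(2)}=\mathcal F$. If $E_*$ has type $\pi$ and $z_*$ is a simple zero of $\mathcal P_\pi$, then
\begin{equation}\label{grad}
E_*=\frac{\nabla_A\mathcal P_\pi(A,z_*)}{2\,\partial_z\mathcal P_\pi(A,z_*)} .
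\end{equation}
\end{theorem}

\textbf{Proof.} By Theorem \ref{T1}, $z_*$ is a zero of one of the three $\mathcal P_\pi$. On $\mathcal C_\pi$ one has $\tr(NB)=0$ and $\tr(B\,dN)=0$. Hence the function $z=Q(N)$ satisfies $dz=2\tr(N\,dA)$. This proves \eqref{grad}. It also shows that a local branch $z(A)$ determines the branch $N(A)$. So different solutions have different values of $z$ for generic $A$, which gives the claims on distinctness and degree.

It remains to identify $\mathcal P_{(2)}$. A solution of type $(2)$ is $N=v\otimes u$ with
$$(A-\lambda I)v=v^2\,u,\qquad(A-\lambda I)^\top u=u^2\,v,\qquad u\cdot v=0,\qquad z=u^2v^2 .$$
The symmetric matrix $S=(A-\lambda I)^\top(A-\lambda I)-zI$ annihilates $v$, so its adjugate is a multiple of $v\otimes v$. Also $v^\top S'_\lambda v=0$. Thus $\Phi=\Phi'_\lambda=0$, so $\mathcal P_{(2)}$ divides $\mathcal F$, and $\nu_{(2)}\le n(n-1)$ by Theorem \ref{T0}.

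Now let $A$ be diagonal with distinct entries. It has no isotropic eigenvector, so $z\ne0$ and we may take $v^2=1$. Then $v\pm u/\sqrt z$ are eigenvectors of $A$. This gives exactly two solutions for each unordered pair of eigenvalues. Isolated solutions persist when $A$ is perturbed, so $\nu_{(2)}=n(n-1)$. \qed

{\bf Remark.} For special $A$ a factor of \eqref{DE} may vanish identically. In that case evaluate it at $A+s(A'-A)$ with $A'$ generic, divide by the highest possible power of $s$, and set $s=0$. The distance is continuous, so this yields a nontrivial equation for $z_*$ of no greater degree.

\medskip
The new factors can be computed with a number of variables independent of $n$. Let $\Lambda=[\lambda_{jk}]$ and $Z=[z_{jk}]=Z^\top$ be matrices of order $2$. Let $\Psi(\Lambda,Z)$ be the determinant of the quadratic form
\begin{equation}\label{form}
Q(AV-V\Lambda)-\tr(VZV^\top)
\end{equation}
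in the $2n$ entries of $V\in\CC^{n\times2}$. For a single column $V$, the same construction gives $\Phi$. Put $M:=[\partial\Psi/\partial\lambda_{kj}]_{j,k=1}^2$.

\begin{theorem}\label{T3}
For generic $A$, the zeros of $\mathcal G\mathcal H$ are exactly the values of $\tr Z$ on the solutions of the system
\begin{equation}\label{sys}
\Psi=\Psi'_{z_{12}}=0,\quad\Psi'_{z_{11}}=\Psi'_{z_{22}}\ne0,\quad M^2=0,\quad M\Lambda=\Lambda M,\quad\det Z\ne0 .
\end{equation}
The solutions with $M=0$ give $\mathcal G$, and the others give $\mathcal H$.
\end{theorem}

\textbf{Proof.} At a solution, the form \eqref{form} has corank $1$. Let $V$ span its kernel and put $R=AV-V\Lambda$. Then, for some $c\ne0$,
$$
R^\top A-\Lambda R^\top=ZV^\top,\qquad d\Psi=c\,\bigl(2\tr(R^\top V\,d\Lambda)+\tr(V^\top V\,dZ)\bigr).
$$
So $V$ can be scaled to satisfy $V^\top V=I$, and $M=2cR^\top V$. Multiplying the first equality by $V$ and using $M\Lambda=\Lambda M$, we get $Z=R^\top R$. Put $N=VR^\top$ and $B=A-N^\top$. Then $BV=V\Lambda$ and $R^\top B=\Lambda R^\top$, so $BN=NB$. The matrix $N$ is nilpotent of rank $2$, and $Q(N)=\tr Z$. Moreover $N^2=0$ exactly when $M=0$.

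Conversely, a generic nilpotent $N$ of either type can be written as $VR^\top$ with $V^\top V=I$ and $\det R^\top R\ne0$. Define $\Lambda$ by $BV=V\Lambda$, and put $Z=R^\top R$. The steps above can be reversed provided that \eqref{form} has corank $1$. This condition is open on the irreducible variety $\mathcal C_\pi$, so one example of each type suffices.

Take $B=N$ equal to the nilpotent Jordan block of order $3$, or take
$$
B=\begin{bmatrix}\Lambda&I\\0&\Lambda\end{bmatrix},\qquad N=\begin{bmatrix}0&I\\0&0\end{bmatrix}
$$
with $\Lambda$ real, not normal, and having distinct eigenvalues. Complete $B$ by further simple real eigenvalues and $N$ by zeros. In both cases $R^\top R=I$ and $\Lambda$ is not normal. For the pair $(B,sN)$ with $s>0$, the corank is the multiplicity of $s$ as a singular value of $X\mapsto(B+sN^\top)X-X\Lambda$. At $s=0$ this operator has kernel $\{VF\}$ and its adjoint has kernel $\{RF^\top\}$, where $F\in\RR[\Lambda]$. Also $N^\top VF=RF$. Its two small singular values are therefore $s\sigma_i+o(s)$, where $\sigma_1,\sigma_2$ are the singular values of the orthogonal projection of $\RR[\Lambda]$ to $\RR[\Lambda^\top]$. These planes differ, so $\sigma_2<1$, and the corank is $1$ for small $s$. \qed

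\section{Properties of the Distance Equation}\label{S4}

\begin{theorem}\label{T4}
One has
\begin{align*}
\deg_z\mathcal G&=32\binom n6+48\binom n5+12\binom n4=\frac{n(n-1)(n-2)(n-3)(4n^2-19)}{90},\\
\deg_z\mathcal H&=32\binom n5+40\binom n4+4\binom n2-4\left\lfloor\frac n2\right\rfloor .
\end{align*}
\end{theorem}

\begin{center}
\begin{tabular}{c||c|c|c|c|c|c}
$n$&2&3&4&5&6&10\\\hline
$\deg\mathcal F$&2&6&12&20&30&90\\
$\deg\mathcal G$&0&0&12&108&500&21336\\
$\deg\mathcal H$&0&8&56&264&840&16624
\end{tabular}
\end{center}

The proof uses four lemmas. They express the degrees through vanishing cycles, compute these, integrate them over the fibres of a projection to $\mathsf G$, and reduce the result to Chern numbers. Throughout, $n\ge3$ and $A$ is a generic complex matrix.

Let $\mathcal X$ be the set of pairs $(V,N)$ such that $V\in\mathsf G$ contains the image of $N$ and $M:=N|_V$ is nilpotent. Let $\varphi$ and $\psi$ be the vanishing cycle functions of $Q$ for the subsets $\{M=0\}$ and $\{M\ne0\}$ of $\mathcal X$, respectively.

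\begin{lemma}\label{L1}
One has
$$
\int_{\ell\ne1}\varphi=\binom n2+(n-2)\nu_{(2)}+\nu_{(2,2)},\qquad\int_{\ell\ne1}\psi=\nu_{(2)}+\nu_{(3)} .
$$
\end{lemma}

\textbf{Proof.} Let $\mathsf B$ be $\mathsf G$ or $\mathsf F$. A point of $T^*\mathsf B$ is a flag, completed by $0$ and $\CC^n$, together with a matrix $N$ mapping each member into the preceding one. Differentiating along the fibres and the $GL_n$-orbits, we see that the point is critical for $Q-2\ell$ exactly when $B=A-N^\top$ preserves the flag and commutes with $N$.

By \eqref{gen}, such a flag splits along the Jordan blocks of $N$. In each block it consists of kernels of powers of $N$, so a block of size $k$ occupies $k$ different steps of the flag. The splitting persists for nearby $B$, since the spectral projectors of the eigenvalue clusters are holomorphic. Hence the critical equations, with $B$ variable, define locally a reduced copy of $\mathcal C_\pi$ (or of $\CC^{n\times n}$ if $N=0$). All critical points are thus nondegenerate. Distributing the blocks among the steps, we find their numbers:
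$$
t_{\mathsf G}=\binom n2+(n-2)\nu_{(2)}+\nu_{(2,2)},\qquad
t_{\mathsf F}=n(n-1)+(2n-3)\nu_{(2)}+2\nu_{(2,2)}+\nu_{(3)} .
$$

Exactly $\chi(\mathsf B)$ critical points have $N=0$. Let $t'$ be the number of the others. They satisfy $Q=\ell\ne0$ and correspond to the critical points of $Q/\ell^2$ on $Y\setminus(D\cup H)$, where $Y=\PP(T^*\mathsf B)$, $D=\{Q=0\}$ and $H=\{\ell=0\}$. Take an embedded resolution of $D$. By Bertini's theorem, the preimage of $H$ is transversal to it. As $\dim Y$ is odd, Theorem \ref{SNC}(a) gives $t'=-\chi(Y\setminus(D\cup H))$.

Next, $\chi(Y\setminus H)=0$, because $Y\setminus H$ is fibred in affine spaces over the complement of the $\chi(\mathsf B)$ flags invariant under $A$. Also $\chi(Y\setminus D)=0$, because a maximal torus of $SO_n$ has no fixed point there: a weight vector $N$ with $Q(N)\ne0$ commutes with the torus and is diagonalizable. It follows that $\chi(D\setminus H)=\chi(H\setminus D)=t'$.

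Let $\varphi_{\mathsf B}$ be the vanishing cycle function of $Q$ on $T^*\mathsf B$. By A'Campo's local formula, the first sum in Theorem \ref{SNC}(b) equals $\int_{D\setminus H}(1-\varphi_{\mathsf B})$. The second sum equals $2\chi(H\setminus D)$. Hence $t'=-\int_{\ell=1}\varphi_{\mathsf B}$. By (V1) and (V3), the total integral of $\varphi_{\mathsf B}$ is $\chi(\mathsf B)-2\chi(Y\setminus D)=\chi(\mathsf B)$. Therefore $t_{\mathsf B}=\int_{\ell\ne1}\varphi_{\mathsf B}$.

Finally, $T^*\mathsf G=\{M=0\}$. The map $T^*\mathsf F\to\mathcal X$ has fibre $\PP^1$ over this set and is bijective elsewhere. So the direct image of $\varphi_{\mathsf F}$ is $2\varphi+\psi$. \qed

We need local coordinates on $\mathcal X$. Fix $V_0\in\mathsf G$ and put $r=\dim(V_0\cap V_0^\perp)$. For $V$ near $V_0$, choose the following holomorphically.
\begin{itemize}
\item A basis $(e_1,e_2)=(e,v)$ of $V$. Its first $r$ vectors span $V_0\cap V_0^\perp$ at $V=V_0$; the others are orthonormal and orthogonal to them.
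\item Vectors $e_i^*$, $i\le r$, with $e_i^*\cdot e_j^*=0$ and $e_i^*\cdot e_j=[i=j]$.
\item An orthonormal basis of the orthogonal complement $\CC^{n-2-r}$ of all these vectors.
\end{itemize}
The entries of the symmetric matrix $P=[e_i\cdot e_j]_{i,j\le r}$ are part of a coordinate system on $\mathsf G$. The vectors $e_i'=e_i-\sum_jP_{ij}e_j^*$ are orthogonal to $V$ and have Gram matrix $-P$. Below, $y_1,y_2\in\CC^{n-2-r}$.

For $r=0$, write $N=\sum_ie_i\otimes(y_i+\sum_jM_{ij}e_j)$. Then $Q=y_1^2+y_2^2+\tr MM^\top$.

For $r=1$, put $s=P$ and write
$$N=e\otimes(y_1+be'+M_{11}e^*+M_{12}v)+v\otimes(y_2+he'+M_{21}e^*+M_{22}v).$$
Then
\begin{equation}\label{Q1}
Q=y_2^2+s\,(y_1^2+M_{12}^2-h^2+2bM_{11}-sb^2)+2hM_{21}+M_{22}^2 .
\end{equation}

For $r=2$, write $N=\sum_ie_i\otimes(y_i+\sum_jU_{ij}e_j'+\sum_jM_{ij}e_j^*)$, and let $Y$ be the matrix with rows $y_1,y_2$. Then
\begin{equation}\label{Q2}
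Q=\tr(PX)-\tr(PUPU^\top),\qquad X:=YY^\top+UM^\top+MU^\top .
\end{equation}

In the fibre over $V_0$, let $L$ be the set of nonzero matrices $f\otimes f$ with $f\in V_0$ isotropic. For $r=1$, let
$$K=\{y_2=0,\ M=mE_{12},\ y_1^2+m^2=h^2\};$$
subscripts on $K$ denote further equations. For $r=2$, put
\begin{align*}
S_1&=[M=0,\ YY^\top=0],&S_2(N)&=\chi\{\CC e\subset V_0:N\in\Omega_e\},\\
S_3&=[M=Y=0,\ \det U\ne0],&S_4&=[M=Y=0,\ \rank(U+U^\top)=1,\ U\ne U^\top],\\
S_5&=[M\ne0,\ X=0],&&
\end{align*}
where $\Omega_e=\{M=0,\ y_2=0,\ y_1^2=0,\ U_{22}\ne0\}$ in a basis starting with $e$.

\begin{lemma}\label{L2}
On the fibre over $V_0$ one has
$$
\begin{array}{lll}
r=0:&\varphi=[N=0],&\psi=-L;\\
r=1:&\varphi=-\eps K_{m=0}+2L,&\psi=\eps(K-2K_{m=2h}+K_{m=h=0})+c_0L;\\
r=2:&\varphi=S_1-2\eps S_2-2(S_3-S_4),&\psi=2S_4+S_5 .
\end{array}
$$
The constant $c_0$ depends only on $n$, and $c_0=4$ for odd $n$.
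\end{lemma}

\textbf{Proof.} We repeatedly use (V2) for tori that rescale $e_1$ and $e_2$ by different characters. Such a torus fixes no nonzero nilpotent $M$, so $\psi$ vanishes at its fixed points.

{\it Case $r=0$.} A nilpotent $M$ has the form $(p_1,p_2)^\top(-p_2,p_1)$, and $\tr MM^\top=(p_1^2+p_2^2)^2$. The claim follows from (V1), and at $N=0$ from (V2) for $SO_2$.

{\it Case $r=1$.} Outside $K$, the derivative of \eqref{Q1} in $y_2$, $h$ or $s$ is nonzero. For $m=M_{12}\ne0$, write $M=m(1,\theta)^\top(-\theta,1)$.

At a point of $K$ with $(y_1,h)\ne0$, the factor of $s$ in \eqref{Q1} is a coordinate. So $n-1$ squares split off, giving the sign $-\eps$. What remains is $2hM_{21}+M_{22}^2$, which equals $m(m-2h)\theta^2$ for $m\ne0$. Apply (V3) with the weights $0,1,2$ for $M_{12},M_{22},M_{21}$. This gives $\varphi=-\eps[m=0]$. It also gives $\psi=\eps(1-2[m=2h])$ for $m\ne0$, and $\psi=\eps[h\ne0]$ for $m=0$.

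The remaining points of $K$ are $N=b\,e\otimes e$. For $b=0$, the torus rescaling $e$ gives $\varphi=-\eps$ and $\psi=0$. For $b\ne0$ we may take $b=1$. We freeze $b$ by (V3), giving weight $1$ to $y_1,h,M_{12}$, weight $2$ to $s,y_2,M_{22}$, and weight $3$ to $M_{21}$. Then \eqref{quart} yields $\varphi=-\eps(1-2\eps)=2-\eps$.

For odd $n$, a maximal torus of $SO_{n-3}$ removes $y_1,y_2$, and $M=0$ contributes $\EE=3$. The matrices $M=m'E_{21}$, $m'\in\CC$, give $\EE=-1$, so those with $m'\ne0$ give $-4$. In the variables $(s,m,h,\theta)$, completing the square in $s$ leaves a quarter of
$$
(m^2-h^2-2m\theta)^2+4m(m-2h)\theta^2=(m-h)\bigl(8m\theta^2-4m(m+h)\theta+(m-h)(m+h)^2\bigr).
$$
This plane curve is a line and a nodal cubic meeting in three points, so its complement has $\chi=3$. Hence $\EE=-(1-4\cdot3)=11$, of which $m=0$ accounts for $3$. Thus $c_0=-4+8=4$.

{\it Case $r=2$.} Both functions vanish unless $X=0$. The form \eqref{Q2} is invariant under $GL_2\times O_{n-4}$.

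First let $M\ne0$. By invariance we may fix $M=E_{12}$. Then $X_{11}=y_1^2+2U_{12}$, $X_{12}=y_1\cdot y_2+U_{22}$ and $X_{22}=y_2^2$. If $y_2\ne0$, then $X$ is a submersion and $Q$ is a sum of six squares. If $y_2=0$, split off four squares in $P_{11},P_{12},U_{12},U_{22}$. The residual function vanishes on $P_{22}=0$, where its derivative in $P_{22}$ is $y_2^2$. It also vanishes to second order along $y_2=0$, where the critical point in the four variables has $P_{11}=P_{12}=U_{22}=0$. By the Morse lemma with parameters it is equivalent to $P_{22}y_2^2$. In both cases $\psi=1$.

Now let $M=0$, so that $YY^\top=0$. After a suitable choice of the frame, one of the following five cases occurs. In the first four, the point is fixed by a non-scalar diagonal torus of $GL_2$ combined with a torus of $O_{n-4}$, so $\psi=0$.
\begin{enumerate}
\item $\rank Y=2$ and $U=0$. Then $Q$ is a sum of six squares on $\{M=0\}$, and $\varphi=1$.
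\item $N=e\otimes y_1+v\otimes v$, possibly with $y_1=0$. The torus $\diag(\lambda,1)$ reduces $Q$ to $P_{22}y^2-P_{22}^2U_{22}^2$, where $y\in\CC^{n-6}$ or $y\in\CC^{n-4}$. By \eqref{quart}, $\varphi=1-2\eps$.
\item $N=e\otimes y_1+U_{21}v\otimes e$ with $y_1\ne0$. The torus $\diag(\lambda,\lambda^{-1})$ reduces $Q$ to a product of two coordinates, and $\varphi=1$.
\item $Y=0$ and $U$ is antidiagonal. The same torus reduces $Q$ to $-2P_{12}^2U_{12}U_{21}$, and $\varphi=1-2[\det U\ne0]$.
\item $Y=0$ and $U=E_{11}+E_{12}-E_{21}$. This is the orbit $S_4$.
\end{enumerate}
In the last case, freeze $U$ by (V3). Then $Q=\tr(PX)-P_{11}^2-2\det P$. This is a sum of three squares and $g/4$, where $g=2\det X-X_{22}^2$. A maximal torus of $SO_{n-4}$ reduces $y_1,y_2$ to zero for even $n$, and to scalars for odd $n$. The stabilizer of $U$ contains the upper unitriangular group. Every nonzero nilpotent $M$ either equals $mE_{12}$ or is conjugate to some $mE_{21}$ by a unique element of this group. With $m\ne0$, one finds
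$$
\begin{array}{l|l|c|c}
M&g&\EE,\ n\mbox{ even}&\EE,\ n\mbox{ odd}\\\hline
0&-y_2^4&1&-3\\
mE_{12}&4my_2^2-y_2^4&0&1+3\\
mE_{21}&-6m^2-4m(y_1^2+y_1y_2-y_2^2)-y_2^4&-2&-9+3
\end{array}
$$
In the last column, the summand $+3$ removes $m=0$. The value $-9$ arises because completing the square in $m$ leaves a binary quartic with distinct roots. Hence $\varphi=1-2\eps$ and $\psi=2$.

It remains to note that $S_2=1$ in cases 2 and 5, and $S_2=0$ otherwise. \qed

For a fixed isotropic $e$, the planes through $e$ with $r=1$ form the complement of a smooth quadric in $\PP^{n-3}$. For even $n$ this complement has $\chi=0$, so $c_0$ does not affect the integrals in Lemma \ref{L1}. From now on we put $c_0=4$ for all $n$.

We next integrate over a fibre. Let $W:V\to\CC^n$ be any linear map without isotropic eigenvectors, and let $\ell(v\otimes u)=u\cdot Wv$. The original $\ell$ corresponds to $W=A|_V$. Put
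$$C_{ij}=e_i\cdot We_j,\qquad c=C+C^\top,\qquad t_{ij}=We_i\cdot We_j,\qquad\rho=v^2 .$$

\begin{lemma}\label{L3}
For each function in the first table, the integral over the part $\ell\ne1$ of the fibre is $\mathcal J+\eps\mathcal J'$. The term $\mathcal J'$ is given in the second table, and is zero if not listed. An entry that depends on the isotropic line $\CC e\subset V$ is summed over all such lines.
\end{lemma}

The columns of symbols are justified in Lemma \ref{L4}. In them, $\omega_j:=\alpha^2\ba\gamma(\bb-\beta\bg^{\,j})$.
$$
\renewcommand{\arraystretch}{1.15}
\begin{array}{c|l|l|l}
r&\mbox{function}&\mathcal J&\mbox{symbol }\sigma\\\hline
0&[N=0]&1&\frac12\alpha\bg\\
0&-L&[C_{11}\ne0]&\alpha\ba\bg\\
1&-L&[C_{11}\ne0]&\alpha\ba\bb\gamma\\
1&-\eps K_{m=0}&[C_{11}=0,\ \rho t_{11}\ne C_{21}^2+C_{12}^2]&\omega_2\\
1&-\eps K_{m=2h}&[C_{11}=0,\ -3\rho t_{11}\ne C_{21}^2+4C_{21}C_{12}+C_{12}^2]&\omega_2\\
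1&\eps K&[C_{11}=0,\ \rho t_{11}\ne C_{12}^2]&\omega_1\\
1&\eps K_{m=h=0}&[C_{11}=0,\ \rho t_{11}\ne C_{21}^2]&\omega_1\\
2&S_1&-[C=0,\ \det t\ne0]&-\frac12\delta^2\alpha\gamma\bg\\
2&-\eps S_2&-[C=C_{22}E_{22}\ne0,\ t_{11}\ne0]&-\delta\alpha\ba\bb\gamma^2\\
2&S_3-S_4&[\det C\ne0,\ \rank c\ne1]&\frac12\delta\alpha\bg(1-2\gamma+\beta\gamma)\\
2&S_4&[\rank c=1,\ C\ne C^\top]&\delta\alpha\gamma\bb\bg\\
2&S_5&[C_{11}=C_{12}=0]\,\Theta&\delta\alpha\gamma\bb\bg(1-2\alpha)
\end{array}
$$
$$
\renewcommand{\arraystretch}{1.15}
\begin{array}{l|l|l}
\mbox{function}&\mathcal J'&\mbox{symbol }\sigma'\\\hline
-\eps K_{m=0}&-[We\in V,\ C_{12}=0]&-\alpha^3\ba\\
-\eps K_{m=2h}&-[We\in V,\ 2C_{21}+C_{12}=0]&-\alpha^3\ba\\
\eps K_{m=h=0}&[We\in V]&\alpha^2\ba\\
S_1&-[We\in V,\ C=0,\ t_{22}\ne0]&-\alpha^5\ba\\
-\eps S_2&[We\in V,\ C_{12}=0\ne C_{22}]&\alpha^4\ba\\
S_5&[We\in V]\,([C=0,\ t_{22}\ne0]-[C_{12}\ne0,\ t(f)\ne0])&\alpha^5\ba-\alpha^3\ba^3
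\end{array}
$$
In the entries for $S_5$, the vectors $e,f$ span the two null lines of the quadratic form $c$ when it has rank $2$. We write $t(f)=(Wf)^2$ and
$$
\Theta:=[C_{21}\ne0,\ t(e)t(f)\ne0]-[C_{21}=0\ne C_{22},\ t_{11}=0\ne t_{12}].
$$

\textbf{Proof.} Let $\zeta_i$ be the component of $We_i$ in $\CC^{n-2-r}$. The first three rows are immediate.

On $K$ one has $\ell=bC_{11}+y_1\cdot\zeta_1+mC_{21}+hC_{12}$, with $b$ free. So the integral vanishes unless $C_{11}=0$. In that case $\zeta_1^2=t_{11}-C_{21}^2$, and $\zeta_1=0$ means $We\in V$. Formula \eqref{cone} gives the next four rows for $\rho=1$, and homogeneity restores $\rho$.

For $r=2$ and $M=0$, one has $\ell=\tr(UC)+y_1\cdot\zeta_1+y_2\cdot\zeta_2$. The set $\Omega_e$ is the product of $\CC^3$, $\CC^*$ and a quadratic cone. The set $S_3$ is the complement of a quadratic cone in $\CC^4$. The set $S_4$ is the product of $\CC^*$ and a punctured quadratic cone in $\CC^3$. So \eqref{cone} gives their rows as well.

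On $S_1$ the matrix $U$ is free, so we may assume $C=0$. Then $t_{ij}=\zeta_i\cdot\zeta_j$, and there are three cases.
\begin{itemize}
\item If $\det t\ne0$, take $\zeta_1,\zeta_2$ isotropic. The torus rescaling them, with the compensating scaling of $y_1,y_2$, has the fixed locus $y_1\in\CC\zeta_2$, $y_2\in\CC\zeta_1$. This meets $S_1$ in two crossing lines, and $\EE=1-2=-1$.
\item If $\zeta_1,\zeta_2$ are independent and $\det t=0$, take $\zeta_2$ orthogonal to both. Choose an isotropic $\zeta^*\perp\zeta_1$ with $\zeta^*\cdot\zeta_2=1$. On the fixed locus of the torus rescaling $\zeta_2,\zeta^*$, the vector $y_2\in\CC\zeta^*$ is free and enters $\ell$. So $\EE=0$.
\item If they are dependent, take $\zeta_1=0\ne\zeta_2$. Scaling $y_1$ gives $\EE=\kappa_{n-4}(\zeta_2)=-\eps[t_{22}\ne0]$.
\end{itemize}

For $S_5$, fix the image $\CC e$ of $M$. Then $M=mE_{12}$ with $m\ne0$, and the equation $X=0$ is solved by $y_1=mx$, $y_2^2=0$, $U_{12}=-mx^2/2$, $U_{22}=-x\cdot y_2$. Thus
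$$
\ell=U_{11}C_{11}+U_{21}C_{12}+m\,g(x)+y_2\cdot(\zeta_2-C_{22}x),\qquad g(x):=e_2^*\cdot We+x\cdot\zeta_1-\tfrac12C_{21}x^2 .
$$
The integral vanishes unless $C_{11}=C_{12}=0$. It then equals $-\int_x[g(x)\ne0]\,\kappa_{n-4}(\zeta_2-C_{22}x)$.
\begin{itemize}
\item If $C_{21}\ne0$, take $v=f$, so that $C_{22}=0$. The critical value of $g$ is $t_{11}/(2C_{21})$, so $\chi\{g\ne0\}=\eps[t_{11}\ne0]$. The result is $[t(e)\ne0]\,([t(f)\ne0]-\eps[Wf\in V])$. In the second table the names of $e$ and $f$ are exchanged.
\item If $C_{21}=0\ne C_{22}$, move the origin to $x=\zeta_2/C_{22}$, where $g=t_{12}/C_{22}$. Two applications of \eqref{cone} give $-[t_{11}=0\ne t_{12}]$.
\item If $C=0$, then $g\not\equiv0$, because $e$ is not an eigenvector. So $\chi\{g\ne0\}=[\zeta_1=0]$, and the result is $\eps[We\in V,\ t_{22}\ne0]$. \qed
\end{itemize}

The forms $C$ and $t$ come from $A$ and $A^\top A$, so they are not independent generic forms. We make them independent by adding rows to $A$.

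\begin{lemma}\label{L4}
The integral of each function of Lemma \ref{L3} over $\{\ell\ne1\}\subset\mathcal X$ equals
$$\langle\sigma\rangle+\eps\langle(2-\alpha)\sigma'\rangle' .$$
\end{lemma}

\textbf{Proof.} Let $A_k$ be the matrix $A$ with $k$ generic rows appended. Form the given function in dimension $n+k$, replacing $\eps$ by $\eps(-1)^k$. Let $\mathcal I_k$ be its integral over $\{V\subset\CC^n,\ \ell\ne1\}$ with $W=A_k|_V$. We want $\mathcal I_0$. By Lemma \ref{L3},
$$\mathcal I_k=j_k+\eps(-1)^kj_k',$$
where $j_k$ and $j_k'$ are the integrals of $\mathcal J$ and $\mathcal J'$ over $\mathsf G$.

We claim that $\mathcal I_{k+1}$ may be computed with the last row of $A_{k+1}$ equal to zero. The linear forms $\ell$ of this kind vanish simultaneously only at $N=v\otimes u$, where $u$ is the last coordinate vector. For $v\ne0$ such an $N$ does not commute with $N^\top$. On the other hand, every $N$ in the closure of the support is critical for $Q$ on its conjugacy class, and so does commute with $N^\top$. These forms therefore have no base point on the projectivized closure of the support. By Bertini's theorem, a generic one is transversal to a Whitney stratification of it. By Thom's isotopy lemma, it gives the generic value of the integral, as claimed.

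A zero row changes neither $\mathcal J$ nor $\mathcal J'$. Hence $\mathcal I_{k+1}=j_k-\eps(-1)^kj_k'$, and
\begin{equation}\label{rec}
\mathcal I_0=\mathcal I_n+2\eps\sum_{k<n}(-1)^kj_k' .
\end{equation}

{\it The numbers $j_k'$.} The condition $We\in V$ says that $V$ has the basis $(e,Ae)$ and that $e$ lies on $k$ hyperplanes. In this basis, all other conditions involve only the quadrics
$$
q_1=e^2,\quad q_2=e\cdot Ae,\quad q_3=(Ae)^2,\quad q_4=e\cdot A^2e,\quad q_5=Ae\cdot A^2e,\quad q_6=(A_kAe)^2 .
$$
Namely, $q_1=q_2=0$, and $\rho=C_{21}=t_{11}=q_3$, $C_{12}=q_4$, $C_{22}=t_{12}=q_5$, $t_{22}=q_6$.

For generic $A$, no invariant plane contains a nonzero solution of $q_1=q_2=0$, as diagonal matrices show. So $e,Ae,A^2e$ are independent there. Consequently the six quadrics and the $k$ linear forms define a submersion in $(e,A_k)$. By Sard's theorem, all our conditions are transversal for generic $A_k$. Thus $j_k'=\langle\xi^k\sigma'\rangle'$ with the tabulated $\sigma'$. For the last entry we use $f=q_5e-q_4Ae$ and $t(f)=q_4(q_4q_6-2q_5^2)$, so that \eqref{rule} gives $\alpha^3(\ba^2-\alpha\ba^2)=\alpha^3\ba^3$. Since $2\sum_k(-\xi)^k=2-\alpha$, the second term of \eqref{rec} is $\eps\langle(2-\alpha)\sigma'\rangle'$.

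{\it The number $\mathcal I_n$.} Here $j_n'=0$, and $A_n^\top A_n$ is a generic symmetric matrix independent of $A$. So the rules of Section \ref{S2} apply to $C$ and $t$. We lift a set of planes to $\mathsf F$ by choosing $e$ as a null vector of a quadratic form on $V$. Rank $2$, $1$ or $0$ of that form then gives the factor $\frac12\alpha\bg$, $\alpha\gamma\bb$ or $\frac12\delta$, respectively. The symbols $\omega_j$ come from \eqref{rule}. For $S_3-S_4$, the condition $C_{12}C_{21}(C_{12}+C_{21})\ne0$ on $\{C_{11}=0\}$ gives $1-3\gamma+2\gamma^2=\bg(1-2\gamma)$; the case $c=0$ supplies the remaining term. This accounts for all rows but the last.

For $S_5$ we work on $\{r=2,\ C_{11}=C_{12}=0\}$, which has symbol $\delta\alpha\gamma$. There
$$
\Theta=[C_{21}\ne0]\bigl(1-[t(e)=0]-[t(f)=0]\bigr)-[C_{21}=0\ne C_{22},\ t(e)=0]+[c\ne0,\ t\in\CC c].
$$
Transposing $C$ exchanges $e$ and $f$, so the first summand has symbol $\bg(1-2\alpha)$. The second has symbol $-\alpha\gamma\bb$. For the third, restrict to $t_{11}=0$. There $c$ and $t$ are generic sections of a bundle with Chern roots $x_1+x_2$ and $2x_2$. Consider the zero set of $\mu_0t-\mu_1c$ in the product with $\PP^1$. After integration over $\PP^1$, its symbol is $2\beta\gamma+\beta\bg^2+\gamma\bb^2$. Its part with $c=0$ has symbol $\beta\gamma+\beta^2\gamma^2$. Altogether we obtain
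$$
\delta\alpha\gamma\bg\,(1-2\alpha+\alpha\beta)-\delta^2\bg\cdot\alpha\gamma\bb .
$$
In the last term, $\alpha\gamma\bb$ stands for $[\rank t=1]$ on a submanifold of $\mathsf G$. It may be replaced by $\ba$, since $\chi\{\CC e\subset V:t(e)\ne0\}=[\rank t=1]$. This gives the tabulated symbol. \qed

\textbf{Proof of Theorem \ref{T4}.} Combining the rows according to Lemma \ref{L2}, we get
\begin{align*}
\sigma_\varphi&=\tfrac12\alpha\bg-2\alpha\ba\bb\gamma+\omega_2-\tfrac12\delta^2\alpha\gamma\bg-2\delta\alpha\ba\bb\gamma^2-\delta\alpha\bg(1-2\gamma+\beta\gamma),\\
\sigma_\psi&=\alpha\ba\bg-4\alpha\ba\bb\gamma+2\omega_1+2\omega_2+\delta\alpha\gamma\bb\bg(3-2\alpha),\\
\sigma'_\varphi&=-\alpha^3\ba^3,\qquad\sigma'_\psi=\alpha^2\ba^2(1-2\alpha).
\end{align*}
The poles in \eqref{GF} have order at most $2$. Put $a=(1+\tau)/(1-\tau)$ and $u=a-1$. For a polynomial $p$, the generating function of $\eps\langle p(\alpha)\rangle'$ is $-\tau p(1-a)/(1+\tau)^2$. After division by $2\tau^2/(1-\tau)^3$, the contributions to the generating functions of the two integrals are as follows.
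$$
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|l|l}
&\varphi&\psi\\\hline
\mbox{residue at }\tau&-\frac12a^{-2}&-a^{-2}\\
\mbox{residue at }0&2a-2&2-2a^{-1}\\
\mbox{residue at }-\tau&\frac12(4a^4-4a^3-5a^2+5a+1+a^{-2})&4a^3-2a^2-6a+5+a^{-2}\\
\eps\langle(2-\alpha)\sigma'\rangle'&-a(a+1)(a-1)^2&-(a^2-1)(2a-1)\\\hline
\mbox{sum}&\frac12+\frac32u+\frac32u^2+3u^3+u^4&3+5u^2+2u^3-2a^{-1}
\end{array}
$$
When the factor $2\tau^2/(1-\tau)^3$ is restored, $u^j$ generates $2^{j+1}\binom n{j+2}$ and $a^{-1}$ generates $2\lfloor n/2\rfloor$. Hence
\begin{align*}
\int_{\ell\ne1}\varphi&=\binom n2+6\binom n3+12\binom n4+48\binom n5+32\binom n6,\\
\int_{\ell\ne1}\psi&=6\binom n2+40\binom n4+32\binom n5-4\left\lfloor\frac n2\right\rfloor .
\end{align*}
The theorem now follows from Lemma \ref{L1} and Theorem \ref{T2}, since $\nu_{(2)}=n(n-1)$. \qed

\section{Counterexamples to Shorter Equations}\label{S5}

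\begin{theorem}\label{T5}
For each of the types $(2)$, $(2,2)$, $(3)$ that fits into order $n$, there is a nonempty open set of real matrices all of whose minimal perturbations have this type. In particular, each type has positive probability under any distribution with a positive density.
\end{theorem}

\textbf{Proof.} Take a real nonderogatory matrix $B_0$ whose multiple eigenvalues are, respectively, one real double eigenvalue, two conjugate non-real double eigenvalues, or one real triple eigenvalue. By \eqref{gen}, it suffices to find an open set of $A$ for which every $B_*$ has the same multiplicities as $B_0$. If $A$ is close to $B_0$, so is $B_*$. In the first two cases, all matrices of $\DD$ near $B_0$ have these multiplicities, and we are done.

In the third case, the characteristic polynomial near $B_0$ has a factor $(\mu-c)^3+p(\mu-c)+q$. The map $(p,q)$ is a submersion, because $B_0$ is nonderogatory. Locally, $\DD$ is given by $p=-3s^2$, $q=2s^3$ with $s\in\RR$. For $B$ in the manifold $\Sigma=\{p=q=0\}$, let $u(B)$ be the normal vector with $dp=1$ and $dq=0$.

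Let $A=B+\epsilon w$, where $B\in\Sigma$ is near $B_0$, $\epsilon>0$ is small, and $w$ is a unit normal making an angle less than $\pi/4$ with $u(B)$. These matrices fill an open set. Every nearby $X\in\DD$ has the form $B'-3s^2u(B')+O(|s|^3)$, where $B'$ is its projection to $\Sigma$. The scalar product of $w$ with $X-B'$ is therefore non-positive. Its scalar product with $B'-B$ is $O(\|B'-B\|^2)=O(\|X-B\|^2)$. Thus
$$\|X-A\|^2\ge\epsilon^2+(1-O(\epsilon))\|X-B\|^2 ,$$
and $B$ is the only nearest matrix. \qed

\begin{example}
For small $\epsilon>0$, find $d(A,\DD)$ for
$$A=\begin{bmatrix}0&1&0\\-\epsilon&0&1\\0&-\epsilon&0\end{bmatrix}.$$
\end{example}

\textbf{Solution.} Here $A=J-\epsilon J^\top$, where $J$ is the nilpotent Jordan block. At $J$, the gradients of $p$ and $q$ are $-J^\top$ and $-(J^\top)^2$. They are orthogonal, so $u(J)$ has the direction of $-J^\top$. By the preceding proof, $B_*=J$ and $d^2(A,\DD)=2\epsilon^2$. On the other hand,
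$$\Phi(\lambda,z)=\lambda^2(\lambda^2+2\epsilon)^2-z\,(1+O(|\lambda|+|z|+\epsilon)).$$
So $\epsilon^{-2}\Phi(\epsilon^{1/3}\mu,2\epsilon^2)\to\mu^6-2$ as $\epsilon\to0$. The limit has six simple zeros, and hence $\mathcal F(d^2(A,\DD))\ne0$. \qed

\begin{cor}
If a polynomial $\mathcal R(A,z)$ vanishes at $z=d^2(A,\DD)$ for all real $A$, then $\mathcal F\mathcal G\mathcal H$ divides it in $\CC(A)[z]$. The largest algebraic degree of $d^2(A,\DD)$ over $A\in\mathbb Q^{n\times n}$ equals $\max\{\deg_z\mathcal F,\deg_z\mathcal G,\deg_z\mathcal H\}$.
\end{cor}

\textbf{Proof.} By Theorem \ref{T5}, the resultant of $\mathcal R$ and $\mathcal P_\pi$ in $z$ vanishes on an open set, and hence identically. The $\mathcal P_\pi$ are irreducible and distinct, which gives the first claim.

The upper bound on the algebraic degree follows from Theorem \ref{T2} and the remark after it, with $A'$ rational. By Hilbert's irreducibility theorem, the rational $A$ for which $\mathcal P_\pi(A,z)$ is irreducible over $\mathbb Q$ and has full degree are dense in $\RR^{n\times n}$ \cite[Chapter 3]{Serre}. Choose one in the open set of Theorem \ref{T5}. \qed

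\section{Conclusion}

The real Wilkinson problem has three scenarios, indexed by the Jordan type of the minimal perturbation. The polynomial of \cite{UKG} covers one of them. The minimal equation covering all three is $\mathcal F\mathcal G\mathcal H=0$, and its degree is $\frac2{45}n^6+O(n^5)$. The squared distance is the least zero that comes from a real nilpotent solution of \eqref{main}.

The factors $\mathcal G$ and $\mathcal H$ are obtained here by elimination from \eqref{sys}. Whether they admit a closed representation comparable to the discriminant formula for $\mathcal F$ remains open. So do the probabilities of the three scenarios for a Gaussian matrix, which we have only shown to be positive.

\begin{thebibliography}{99}
\bibitem{AC} N. A'Campo, La fonction z\^eta d'une monodromie, Comment. Math. Helv. 50 (1975), 233--248.
\bibitem{AB} R. Alam, S. Bora, On sensitivity of eigenvalues and eigendecompositions of matrices, Linear Algebra Appl. 396 (2005), 273--301.
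\bibitem{ABBO} R. Alam, S. Bora, R. Byers, M. L. Overton, Characterization and construction of the nearest defective matrix via coalescence of pseudospectral components, Linear Algebra Appl. 435 (2011), 494--513.
\bibitem{AH} P. Aluffi, C. Harris, The Euclidean distance degree of smooth complex projective varieties, Algebra Number Theory 12 (2018), 2005--2032.
\bibitem{BKL} P. Breiding, K. Kozhasov, A. Lerario, On the geometry of the set of symmetric matrices with repeated eigenvalues, arXiv:1807.04530.
\bibitem{BGMM} P. Butt\`a, N. Guglielmi, M. Manetta, S. Noschese, Differential equations for real-structured (and unstructured) defectivity measures, arXiv:1404.3592.
\bibitem{CHKS} F. Catanese, S. Ho\c sten, A. Khetan, B. Sturmfels, The maximum likelihood degree, Amer. J. Math. 128 (2006), 671--697.
\bibitem{Dimca} A. Dimca, Sheaves in Topology, Springer, 2004.
\bibitem{DHOST} J. Draisma, E. Horobe\c t, G. Ottaviani, B. Sturmfels, R. Thomas, The Euclidean distance degree of an algebraic variety, Found. Comput. Math. 16 (2016), 99--149.
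\bibitem{GLM} S. M. Gusein-Zade, I. Luengo, A. Melle-Hern\'andez, Zeta functions of germs of meromorphic functions, and the Newton diagram, Funct. Anal. Appl. 32 (1998), 93--99.
\bibitem{KU} E. Kalinina, A. Uteshev, Distance evaluation to the set of matrices with multiple eigenvalues, in: Computer Algebra in Scientific Computing, Springer, 2022.
\bibitem{KUGL} E. Kalinina, A. Uteshev, M. Goncharova, E. Lezhnina, On the distance to the nearest defective matrix, in: Computer Algebra in Scientific Computing, Springer, 2023.
\bibitem{Mai} A. A. Mailybaev, Computation of multiple eigenvalues and generalized eigenvectors for matrices dependent on parameters, arXiv:math-ph/0502010.
\bibitem{Mal} A. N. Malyshev, A formula for the 2-norm distance from a matrix to the set of matrices with multiple eigenvalues, Numer. Math. 83 (1999), 443--454.
\bibitem{MRW1} L. G. Maxim, J. I. Rodriguez, B. Wang, Defect of Euclidean distance degree, arXiv:1905.06758.
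\bibitem{MRW2} L. G. Maxim, J. I. Rodriguez, B. Wang, A Morse theoretic approach to non-isolated singularities and applications to optimization, arXiv:2002.00406.
\bibitem{NP0} V. Noferini, F. Poloni, Nearest $\Omega$-stable matrix via Riemannian optimization, arXiv:2002.07052.
\bibitem{NP} V. Noferini, F. Poloni, Matrix nearness problems revisited, arXiv:2610.40313.
\bibitem{OS} G. Ottaviani, L. Sodomaco, The distance function from a real algebraic variety, Comput. Aided Geom. Design 82 (2020).
\bibitem{Serre} J.-P. Serre, Topics in Galois Theory, Jones and Bartlett, 1992.
\bibitem{UKG} A. Yu. Uteshev, E. A. Kalinina, M. V. Goncharova, Distance evaluation to the set of defective matrices, arXiv:2303.07235.
\bibitem{W} J. H. Wilkinson, The Algebraic Eigenvalue Problem, Oxford University Press, 1965.
\end{thebibliography}

\end{document}
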